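# Restart Sampling for Any Number of Iterations: Exact Contraction and Sharp Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Restart sampler alternates Gaussian noising with a learned backward ODE. Xu et al. (2023) bound its Wasserstein error after $K$ iterations by a contracted initial error plus a sampling error. The second term grows exponentially in $K$, and their proof needs a uniformly accurate score and boundedly supported noisy distributions. We remove all three limitations, assuming that the data and the denoiser outputs lie in a bounded convex set. First, we determine the exact worst-case contraction rate $\lambda$ of the learned sampler. It is a one-dimensional Brownian survival exponent, independent of the ambient dimension and of the smoothness of the network. Second, we show that the error of one backward pass is amplified at order $\sqrt{\min\{K,1/\lambda\}}$. For Lipschitz networks, the resulting bound is uniform in $K$ and linear in the step size and the $L^2$ score error. Matching lower bounds show that neither the rate nor the square root can be improved.

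## 1 Introduction

A diffusion model can be sampled with an ODE or with an SDE [2, 3]. The Restart algorithm of Xu et al. [1] combines the two. On reaching a noise level $a=t_{\min}$, it adds noise to return to a level $b=t_{\max}$, solves the ODE back to $a$, and repeats this $K$ times. The main theorem of [1] (Theorem 2, formally Theorem 4) bounds the distance between the output law $p_a^{(K)}$ and the true law $p_a$ by

$$
W_1(p^{(K)}_a,p_a)\le B(1-\lambda_0)^K\,TV(p_b^{(0)},p_b)+(K+1)\,e^{(K+1)L(b-a)}\,O(\delta+\epsilon_\infty)(b-a).\tag{1}
$$

Here $\delta$ is the step size, $L$ is a Lipschitz constant of the learned drift, and $\epsilon_\infty$ is its largest pointwise error. The rate is $\lambda_0=2Q\big(B/(2\sqrt{b^2-a^2})\big)$, where $Q$ is the standard Gaussian tail.

This bound has three limitations. Its second term is exponentially large once $K$ is well above $1/(L(b-a))$, whereas the first term needs $K\approx1/\lambda_0$ to decay. It requires pointwise accuracy, whereas training controls an $L^2$ error. Finally, $B$ must bound the supports of the *noisy* laws, which are all of $\mathbb R^d$. If $B$ is read as the diameter of a typical set, then $B\gtrsim b\sqrt d$ and $\lambda_0=e^{-\Omega(d)}$, even when the data are a single point.

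The closest later results concern multistep consistency models, which correspond to $a=0$ and allow varying noise levels. Lyu et al. [4] and Spagnoletti et al. [5] obtain bounds uniform in $K$ when the learned or exact cycle has a Lipschitz factor below one. This condition fails for well-separated modes. Chen et al. [6] assume only bounded data, bounded outputs and $L^2$ accuracy. Their KL recursion gives $\sqrt K$ growth in total variation, but the initial error does not decay and the accumulated error does not saturate. For a single pass of the reverse SDE, forgetting and error accumulation are studied in [7, 8]. For Langevin dynamics, $L^2$ accuracy alone is known not to guarantee accurate sampling [9].

We keep the boundedness hypothesis of [6] and show that it makes the *learned* chain mix, however irregular the network is. The network's error then needs to be measured only under the true law.

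The paper makes three contributions. **(1)** We find the exact worst-case contraction of Restart and its rate $\lambda$ (Sec 3). **(2)** We replace (1) by a bound that is uniform in $K$ and holds under $L^2$ score error (Sec 4). **(3)** We prove matching lower bounds (Sec 5).

## 2 Background on Diffusion Models and Restart

Let $p_0$ be the data law and $p_t=p_0*\mathcal N(0,t^2I)$. The true denoiser $D(x,t)=x+t^2\nabla\log p_t(x)$ is the posterior mean of the clean sample. The probability flow

$$\dot z_t=\big(z_t-D(z_t,t)\big)/t\tag{2}$$

carries $p_b$ to $p_t$. A score network $s_\theta$ defines the learned denoiser $D_\theta=x+t^2s_\theta$.

Fix $0<a<b$, and let $\Phi$ be the map computed by the backward solver from level $b$ to level $a$. Restart is the Markov chain

$$
Y_0\sim p_b^{(0)},\qquad X_k=\Phi(Y_k),\qquad Y_{k+1}=X_k+\sigma\xi_{k+1},\qquad \sigma^2=b^2-a^2,
$$

with independent standard Gaussians $\xi_k$. Write $P$ for the kernel of $(Y_k)$, and $p_b^{(K)},p_a^{(K)}$ for the laws of $Y_K,X_K$. Put $\alpha=a/b$.

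**Assumption 1.** There is a compact convex set $\mathcal C$ of diameter at most $B$, where $B>0$, such that $p_0(\mathcal C)=1$ and
$$\Phi(y)=\alpha y+(1-\alpha)F(y)\quad\text{for some measurable }F:\mathbb R^d\to\mathcal C.$$

We write $r=B/(2b)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal positive constants, and $Z$ is a standard Gaussian.

## 3 Determining the contraction rate

Let $\omega$ be a standard Brownian motion, and define

$$
E_k=\big\{\omega(s)>-r\alpha^{-k}\text{ for all }s\in[\alpha^{-2(k-1)},\alpha^{-2k}]\big\},\qquad S_n=\Pr(E_1\cap\dots\cap E_n),
$$

$$
1-\lambda=\lim_{n\to\infty}S_n^{1/n}.\tag{3}
$$

The limit exists by Lemma 2. This is a staircase version of Breiman's square-root boundary problem [14].

**Theorem 1 (Informal).** *In every dimension, over all maps satisfying Assumption 1, the worst-case distance between two runs of Restart decays exactly like $(1-\lambda)^K$, both in $TV$ and in $W_1$. Moreover,*

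$$
2(1-\alpha)Q(r)\le\lambda\le2Q(r),\qquad \lambda\asymp Q(r)\min\{1,(1-\alpha)(1+r^2)\}.\tag{4}
$$

The formal version is Theorem 5. Compared with $\lambda_0$, the diameter is now that of the clean data and denoiser outputs. It is also divided by the total noise $b$, rather than by the smaller injected noise $\sigma$.

The proof uses the maximal reflection coupling and comparison with a one-dimensional chain. Both are established tools for obtaining dimension-free rates for autoregressive chains [10, 11, 12]. Here the comparison is attained by a sign map, in analogy with the extremal role of sign drifts for diffusions [13]. The remaining work is to identify the rate, estimate it sharply, and obtain universal prefactors.

## 4 Controlling the error for every $K$

### 4.1 Solvers

Suppose $D_\theta$ takes values in $\mathcal C$. This can be arranged by projecting onto $\mathcal C$, as in pixel clipping. Projection increases neither the error of $D_\theta$ nor its Lipschitz constant.

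An Euler (DDIM) step from $t$ to $t'<t$ is
$$x\mapsto (t'/t)\,x+(1-t'/t)\,w,\qquad w=D_\theta(x,t)\in\mathcal C.$$
By convexity, any composition of such steps satisfies Assumption 1. So does the exact solution of the learned ODE, since $\frac{d}{dt}(x_t/t)=-D_\theta/t^2$.

A Heun step has the same form with $w=(1-\frac t{2t'})D_1+\frac t{2t'}D_2$, where $D_1,D_2$ are its two denoiser outputs. It is therefore covered whenever $t'\ge t/2$. The slightly different scheme in the appendix of [1] is covered by Remark 1.

### 4.2 Analysis

The quality of the network and solver enters only through the *one-pass error* $\eta$. The initialization enters through $\Delta_0$. They are defined by

$$
\eta=W_2(\Phi_\#p_b,\,p_a),\qquad \Delta_0=TV(p_b^{(0)},p_b)+\frac{W_1(p_b^{(0)},p_b)}{B+2b}.
$$

**Theorem 2 (Informal).** *Under Assumption 1, for every $K\ge0$,*

$$
W_1(p_a^{(K)},p_a)\lesssim\underbrace{(B+a)(1-\lambda)^K\Delta_0}_{\text{contracted error}}+\underbrace{\Big(1+\frac{B+a}{\sigma}\sqrt{\min\{K,1/\lambda\}}\Big)\,\eta}_{\text{additional sampling error}}.
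$$

*Proof sketch.* Compare the run with one started from $p_b$. Theorem 1 bounds their distance. Over $n$ iterations, the second run departs from $p_b$ by at most $n\eta^2/(2\sigma^2)$ in KL. A dimension-free concentration bound converts this to an error of order $\sqrt n\,\eta/\sigma$. Split the run into blocks of length about $1/\lambda$. Each block's error is contracted by the later blocks, so the errors form a geometric series. ∎

The formal version is Theorem 6. The KL step is a variant of the recursion in [6], and the conversion is the argument of Bobkov and Götze [17]. Telescoping over single steps, as is standard in perturbation theory [16], would give $1/\lambda$ in place of $1/\sqrt\lambda$. A similar square root appears in transportation–information inequalities [18].

The next result bounds $\eta$ by the training error and the step size.

**Proposition 3.** *Let $p_0$ be supported on a set of diameter at most $B$, and let $\Phi$ be the Euler solver with steps at most $\delta$. Suppose that at each grid time $t$, the map $D_\theta(\cdot,t)$ is $(1+Lt)$-Lipschitz, with $L\ge0$, and $\|ts_\theta(\cdot,t)-t\nabla\log p_t\|_{L^2(p_t)}\le\epsilon$. Then*

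$$
\eta\le e^{L(b-a)}(b-a)\Big(\epsilon+\frac{B^2(B+a)}{2a^4}\,\delta\Big).
$$

The Lipschitz hypothesis follows from the one in [1], namely that $ts_\theta$ is $L$-Lipschitz. No regularity in time and no bound on the drift are needed. The exponential factor is paid once, rather than $K+1$ times.

### 4.3 Practical considerations

**Choice of interval.** By (4), once $1-a/b\ge1/(1+r^2)$, lowering $a$ improves the worst-case rate by at most a constant factor. The rate is then governed by $b$.

**Number of iterations.** The bound levels off for large $K$. For small $K$ and large $B/\sigma$, the synchronous coupling argument of [1] can give a smaller additional error, namely $\eta\sum_{k\le K}\mathrm{Lip}(\Phi)^k$. One may take the minimum of the two bounds.

## 5 Lower bounds

**Theorem 4.** *Let $d=1$ and $r\ge1$. Each of the following examples satisfies Assumption 1.*

*(i) Let $\alpha\le1/2$ and $K\ge r^2$. There is a data law such that, for every sufficiently small $\eta>0$, some map with one-pass error at most $\eta$, started from $p_b^{(0)}=p_b$, has*
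$$W_1(p_a^{(K)},p_a)\ge c\,\frac B\sigma\sqrt{\min\{K,1/\lambda\}}\;\eta.$$

*(ii) Let $p_0$ be uniform on $\{\pm B/2\}$ and $0<\epsilon\le r\sqrt{Q(r)}$. There is a smooth $B^2/(4t^2)$-Lipschitz denoiser, with $L^2$ error at most $\epsilon$ in the sense of Proposition 3 for all $t\in[a,b]$, whose exactly solved ODE gives*
$$\lim_{K\to\infty}W_1(p_a^{(K)},p_a)\ge c\,b\,\epsilon/\sqrt{Q(r)}$$
*from every initial law with a finite first moment.*

*(iii) For the same two-point law and the exact flow (2), some initial law has $TV(p_b^{(K)},p_b)\ge\frac12-2KQ(r)$ for all $K$.*

Part (i) matches the additional error in Theorem 2 for long intervals, both before and after saturation.

Part (ii) matches Theorem 2 combined with Proposition 3 for short intervals. Indeed, if $1-\alpha\le1/(2r^2)$, then $L=B^2/(4a^3)$ satisfies $L(b-a)\le4$. By (4), the upper bound as $\delta\to0$ and $K\to\infty$ is then $Cb\epsilon/\sqrt{Q(r)}$.

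Part (iii) shows that, for $\alpha\le1/2$, order $1/\lambda$ iterations are needed even with the exact score.

## 6 Conclusion and future direction

With a clipped denoiser, Restart forgets its initialization at an exactly determined worst-case rate, and its sampling error stays proportional to the one-pass error for all $K$.

The rate is exponentially small when $B\gg b$. Theorem 4 shows that this is unavoidable in the worst case, so explaining the gains observed after a few iterations on images requires further structure. We also do not claim that the discretization constant in Proposition 3 is optimal.

# Appendix

## A Proofs of Main Theoretical Results

In all proofs except that of Proposition 3, we rescale to $b=1$. Then $a=\alpha$, $\sigma^2=1-\alpha^2$ and $B=2r$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put
$$\rho=1-\lambda,\qquad u_0=1+r,\qquad m(u)=\alpha u+(1-\alpha)r.$$

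The *comparison chain* lives on $[0,\infty)$ and is absorbed at $0$. From $u>0$, its next state has density $\varphi_\sigma(z-m(u))-\varphi_\sigma(z+m(u))$ on $z>0$, and the remaining mass goes to $0$. Extend any function $h$ with $h(0)=0$ to an odd function on $\mathbb R$. The transition operator is then

$$
Th(u)=\mathbb E\,h(m(u)+\sigma Z)\quad(u>0),\qquad Th(0)=0.
$$

Set $h_n=T^n\mathbf 1_{(0,\infty)}$ and $\ell_n=T^n\mathrm{id}$. Since $\ell_1=m\,\mathbf 1_{(0,\infty)}$,

$$
\ell_{n+1}=\alpha\ell_n+(1-\alpha)r\,h_n.\tag{5}
$$

### A.1 Main results

**Theorem 5 (Formal version of Theorem 1).** *Under Assumption 1, let $y,y'\in\mathbb R^d$ and $u=|y-y'|/(2b)$. For every $K\ge0$,*

$$
TV(\delta_yP^K,\delta_{y'}P^K)\le h_K(u),\qquad W_1\big(\Phi_\#(\delta_yP^K),\Phi_\#(\delta_{y'}P^K)\big)\le2b\,\ell_{K+1}(u).\tag{6}
$$

*Both are equalities for $F(y)=\frac B2\operatorname{sgn}(y_1)e_1$ and $y=-y'=bue_1$. Furthermore,*

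$$
h_K(u)\le7\rho^K(1+u/u_0),\qquad \ell_{K+1}(u)\le28(\alpha+r)\rho^K(1+u/u_0),\tag{7}
$$

$$
h_K(u_0)\ge\rho^K/5,\qquad \ell_{K+1}(u_0)\ge(1-\alpha)r\rho^K/5,\tag{8}
$$

*and $\lambda$ satisfies (4).*

*Proof.* Couple $\mathcal N(\Phi(y),\sigma^2I)$ and $\mathcal N(\Phi(y'),\sigma^2I)$ as follows. If the means agree, use the same sample. Otherwise let $2m'$ be the distance between the means, and share the components orthogonal to the line through them. On that line, with origin at the midpoint, take the pair to be

- $(z,z)$ with density $\min\{\varphi_\sigma(z-m'),\varphi_\sigma(z+m')\}$;
- $(z,-z)$ with density $\varphi_\sigma(z-m')-\varphi_\sigma(z+m')$ on $z>0$.

For nondecreasing $h$ with $h(0)=0$, this coupling gives
$$\mathbb E\,h(|Y_1-Y_1'|/2)=\mathbb E\,h(m'+\sigma Z)\le Th(u),$$
because Assumption 1 implies $m'\le\ell_1(u)$. The function $Th$ is again nondecreasing, so iteration yields $\mathbb E\,h(|Y_K-Y_K'|/2)\le T^Kh(u)$. Taking $h=h_0$ and $h=\ell_1$ proves (6).

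For the sign map, $P$ acts on odd functions of $y_1$ exactly as $T$ does. The test functions $\frac12\operatorname{sgn}(y_1)$ and $\Phi(y)_1=\ell_1(y_1)$ therefore give equality.

By Lemma 1, each $h\in\{h_K,\ell_{K+1}\}$ satisfies $h(u)\le h(u_0)(1+u/u_0)$. Lemma 2 and (5) give $\ell_{K+1}(u_0)\le4(\alpha+r)h_K(u_0)$. Now (7) and (8) follow from Lemma 2 and (5). Lemma 3 proves (4). ∎

**Theorem 6 (Formal version of Theorem 2).** *Under Assumption 1, let $p_b^{(0)}$ have a finite first moment, and set*
$$
\Gamma_K=(1-\lambda)^K\Delta_0+\frac{4\eta}\sigma\sqrt{\min\{K,1/\lambda\}}.
$$
*Then, for every $K\ge0$,*
$$
W_1(p_a^{(K)},p_a)\le28(B+2a)\,\Gamma_K+\eta,\qquad TV(p_b^{(K)},p_b)\le7\,\Gamma_K.
$$

*Proof.* Let $f$ be 1-Lipschitz, $g_k=P^k(f\circ\Phi)$ and $A=28(B+2a)$. By (6) and (7),

$$
|g_k(y)-g_k(y')|\le A\rho^k\Big(\mathbf 1_{y\ne y'}+\frac{|y-y'|}{2u_0}\Big).\tag{9}
$$

Decompose

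$$
p_a^{(K)}(f)-p_a(f)=(p_b^{(0)}-p_b)(g_K)+\big[p_b(g_K)-p_b(g_0)\big]+(\Phi_\#p_b-p_a)(f).
$$

The last term is at most $\eta$.

For the first term, leave the common mass of $p_b^{(0)}$ and $p_b$ in place and transport the rest optimally. This coupling attains both $TV$ and $W_1$, since $W_1$ depends only on the difference of the measures. By (9), the term is at most $A\rho^K\Delta_0$.

The middle term vanishes if $K=0$. Otherwise let $n=\min\{K,\lceil1/\lambda\rceil\}$ and $n_j=\min\{n,K-jn\}$. By (9) and Lemma 5,

$$
p_b(g_K)-p_b(g_0)=\sum_{j\ge0:\ jn<K}(p_bP^{n_j}-p_b)(g_{jn})\le\frac{3A\eta\sqrt n}{2\sigma}\sum_{j\ge0:\ jn<K}\rho^{jn}.
$$

Either there is one summand or $\rho^n\le e^{-1}$, so the last sum is at most $(1-e^{-1})^{-1}$. Also $n\le2\min\{K,1/\lambda\}$. Since $\frac32\sqrt2\,(1-e^{-1})^{-1}<4$, Kantorovich duality gives the $W_1$ bound.

For total variation, take $0\le f\le1$ and $g_k=P^kf$. Then (9) holds with $A=7$, and the same argument applies without the last term. ∎

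**Remark 1.** The scheme in the appendix of [1] freezes $s_\theta$ rather than $ts_\theta$. Each of its steps is a convex combination of $x$ and $D_\theta$, with weight $(1+t'^2/t^2)/2\ge t'/t$ on $x$. Hence $\Phi(y)=\alpha'y+(1-\alpha')F(y)$ for some $\alpha'\in[\alpha,1)$. Theorem 6 then holds with $b'=\sigma/\sqrt{1-\alpha'^2}$ and $a'=\alpha'b'$ replacing $b$ and $a$ in $\lambda$, $B+2a$ and $B+2b$. After rescaling to $b'=1$, the only change is that the Gaussian in Lemma 5 has variance at most one.

Theorem 6 also holds for $a=0$, with $\lambda=2Q(r)$. In that case (7) is immediate, because $h_n=(1-2Q(r))^n$ and $\ell_{n+1}=rh_n$ on $(0,\infty)$.

### A.2 Mixing of the comparison chain

Let $\mathcal H$ be the class of nondecreasing concave functions on $[0,\infty)$ that vanish at $0$. A jump at $0$ is allowed.

**Lemma 1.** *If $h\in\mathcal H$ and $\tau>0$, then the derivative of $h*\varphi_\tau$ is nonnegative, even, and nonincreasing on $[0,\infty)$. Consequently $T\mathcal H\subset\mathcal H$.*

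*Proof.* The distributional derivative of the odd extension of $h$ is a nonnegative mixture of a point mass at $0$ and indicators of symmetric intervals, possibly including $\mathbb R$. The convolution of each with $\varphi_\tau$ has the three properties. Thus $Th=(h*\varphi_\sigma)\circ m$ is nonnegative, nondecreasing and concave on $(0,\infty)$. Setting its value at $0$ to $0$ preserves these properties. ∎

**Lemma 2.** *The limit (3) exists and $S_n\le\rho^n$. For all $n\ge0$,*
$$\ell_n(u_0)\le4u_0h_n(u_0),\qquad \rho^n/5\le h_n(u_0)\le7\rho^n.$$

*Proof.* **Existence of the limit.** Slepian's inequality [15] says that increasing the covariances of a centered Gaussian vector, with variances fixed, increases the probability that all coordinates exceed given thresholds. Brownian covariances are nonnegative. Compare $\omega$ on the two time ranges with two independent copies, and refine finite time grids. This gives
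$$S_{n+k}\ge S_n\Pr(E_{n+1}\cap\dots\cap E_{n+k})=S_nS_k,$$
where the equality is Brownian scaling. By Fekete's lemma, the limit exists and equals $\sup_nS_n^{1/n}$.

**Upper bound.** Let $V_k=r+\alpha^k\omega(\alpha^{-2k})$. This is a stationary Gaussian autoregression with law $\mathcal N(r,1)$ and correlation $\alpha$.

On the interval defining $E_k$, the process $r+\alpha^k\omega(s)$ is a Brownian path of total variance $\sigma^2$. It starts at $m(V_{k-1})$ and ends at $V_k$, and $E_k$ says that it stays positive. By the reflection principle, given $V_0=u>0$, the sequence $V_k\mathbf 1_{E_1\cap\dots\cap E_k}$ is the comparison chain. Therefore
$$\rho^n\ge S_n\ge\mathbb E[h_n(V_0);V_0\ge u_0]\ge Q(1)\,h_n(u_0)\ge h_n(u_0)/7.$$

**First moment.** For $u>0$, write $m=m(u)$. We have $m^2\le\alpha u^2+(1-\alpha)r^2$, $2ru^2\le u^3+r^2u$ and $\alpha u\le m$. Hence
$$
m^3\le\alpha^2u^3+\alpha(1-\alpha)ru^2+(1-\alpha)r^2m\le\tfrac{1+\alpha}2\,\alpha u^3+\tfrac32(1-\alpha)r^2m.
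$$
Let $c_n=T^n(u\mapsto u^3)$. Since $c_1=m^3+3\sigma^2m$ on $(0,\infty)$ and $\sigma^2\le2(1-\alpha)$, applying $T^n$ gives
$$
c_{n+1}\le\tfrac{1+\alpha}2\,\alpha c_n+\tfrac{1-\alpha}2(3r^2+12)\,\ell_{n+1}.
$$
Divide by $\ell_{n+1}\ge\alpha\ell_n$. At $u_0$ we have $c_0/\ell_0=u_0^2\le3r^2+12$, so induction gives $c_n/\ell_n\le3r^2+12\le16u_0^2$ there. Hölder's inequality $\ell_n^3\le c_nh_n^2$ now yields $\ell_n(u_0)\le4u_0h_n(u_0)$.

**Lower bound.** By concavity, $h_k\le h_k(u_0)(h_0+\ell_0/u_0)$ on $[0,\infty)$. This has two consequences. First,
$$S_{k+1}\le\mathbb E[h_k(V_1);V_1>0]\le2h_k(u_0),$$
so $h_k(u_0)^{1/k}\to\rho$. Second, applying $T^n$ gives $h_{n+k}(u_0)\le5h_n(u_0)h_k(u_0)$. Thus $5h_{jn}(u_0)\le(5h_n(u_0))^j$. Taking $j$-th roots and letting $j\to\infty$ gives $\rho^n\le5h_n(u_0)$. ∎

### A.3 Bounds on the rate

**Lemma 3.** *The rate $\lambda$ satisfies (4).*

*Proof.* **Explicit upper bound.** By the reflection principle,
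$$\rho\ge S_1\ge\Pr\big(\min\nolimits_{[0,\alpha^{-2}]}\omega>-r/\alpha\big)=1-2Q(r).$$

**Explicit lower bound.** For $h\in\mathcal H$, let $N(h)=\mathbb Eh(V)$ with $V\sim\mathcal N(r,1)$. Put $H=h*\varphi_\sigma$, $\beta=(1-\alpha)r$ and
$$G(v)=H(\alpha v+\beta)-H(\alpha v-\beta).$$
We have $N(h)=\mathbb EH(\alpha V+\beta)$ and $N(Th)=\mathbb EH(\alpha V+\beta\operatorname{sgn}V)$. Therefore
$$N(h)-N(Th)=\mathbb E[G(V);V<0].$$

By Lemma 1, $G$ is even and nonincreasing in $|v|$. Given $V<0$, the variable $|V|$ is stochastically smaller than $|Z|$, because the ratio of their densities is proportional to $e^{-rv}$. Hence
$$
N(h)-N(Th)\ge Q(r)\,\mathbb EG(Z)=2Q(r)\,\mathbb Eh(\beta+Z)\ge2(1-\alpha)Q(r)N(h).
$$
The last step uses that $h*\varphi_1$ is concave on $[0,\infty)$ and vanishes at $0$.

It follows that $N(h_n)\le(1-2(1-\alpha)Q(r))^n$. On the other hand,
$$N(h_n)\ge h_n(u_0)\int_{u_0}^\infty[\varphi_1(z-r)-\varphi_1(z+r)]\,dz,$$
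and the integral is positive. Lemma 2 gives $\lambda\ge2(1-\alpha)Q(r)$.

**Order for $r\le2$.** By (5) and Lemma 2, $\alpha^nu_0\le\ell_n(u_0)\le28u_0\rho^n$ for all $n$. So $\lambda\le1-\alpha$, which matches the explicit lower bound up to a constant. From now on let $r\ge2$, so that $q:=Q(r)\asymp e^{-r^2/2}/r$.

**Upper order.** We may assume $(1-\alpha)r^2<1$. Take $n=\lceil1/((1-\alpha)r^2)\rceil$, so that $\alpha^{n-1}\ge1-r^{-2}$. Then
$$
e^{-n\lambda}\ge S_n\ge\Pr\big(\min\nolimits_{[0,\alpha^{-2n}]}\omega>-r/\alpha\big)\ge1-2Q(r-1/r).
$$
Since $2Q(r-1/r)\le\min\{1/2,Cq\}$, we get $\lambda\le Cq/n\le Cq(1-\alpha)r^2$.

**Lower order.** We use a Dirichlet eigenvalue argument of the kind found in [19]. Let $R$ be the transition operator of $(V_k)$ on $L^2(\mathcal N(r,1))$. It is self-adjoint, with a Hermite eigenbasis and eigenvalues $\alpha^j$, $j\ge0$. Put $\chi=\mathbf 1_{(-\infty,0]}$ and $\mathcal E(f)=\langle f,(I-R)f\rangle$. Since
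$$S_n\le\Pr(V_1,\dots,V_n>0)\le\|(1-\chi)R(1-\chi)\|^{n-1}$$
and $R\succeq0$, we have $\lambda\ge\inf\{\mathcal E(f):\|f\|=1,\ f\chi=0\}$.

For such $f$, we have $\operatorname{Var}f\le\mathcal E(f)/(1-\alpha)$ and $q\,\mathbb Ef=-\langle f,\chi-q\rangle$. By Cauchy–Schwarz, $(q\,\mathbb Ef)^2\le\mathcal E(f)\,\Sigma$, where
$$
\Sigma=\langle\chi-q,(I-R)^{-1}(\chi-q)\rangle=\sum_{k\ge0}\operatorname{Cov}(\chi(V_0),\chi(V_k)).
$$

The term $k=0$ is at most $q$. Plackett's identity [20] expresses the $k$-th term as
$$\int_0^{\alpha^k}\frac{e^{-r^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds.$$
At most $\log(1/s)/(1-\alpha)$ indices $k\ge1$ have $\alpha^k\ge s$, and $\frac1{1+s}\ge\frac12+\frac{1-s}4$. Thus
$$
\Sigma\le q+\frac{e^{-r^2/2}}{1-\alpha}\int_0^1\frac{\log(1/s)}{\sqrt{1-s}}\,e^{-r^2(1-s)/4}\,ds\le q+\frac{Cq}{(1-\alpha)r^2}.
$$
Here the integral is $O(r^{-3})$: split it at $s=1/2$, and use $\log(1/s)\le2(1-s)$ on the upper half. Finally, $1=\operatorname{Var}f+(\mathbb Ef)^2$ gives
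$$
\frac1\lambda\le\frac1{1-\alpha}+\frac{\Sigma}{q^2}\le\frac Cq\Big(1+\frac1{(1-\alpha)r^2}\Big).\qquad∎
$$

### A.4 Error within one block

**Lemma 4.** $KL(p_b\,\|\,p_bP^n)\le n\eta^2/(2\sigma^2)$.

*Proof.* Choose $Y\sim p_b$ and $X\sim p_a$ jointly so that $\mathbb E|X-\Phi(Y)|^2=\eta^2$. Let $P^*(y,\cdot)$ be the law of $X+\sigma Z$ given $Y=y$, with $Z$ independent. Then $p_bP^*=p_b$. By convexity of relative entropy,
$$\int KL\big(P^*(y,\cdot)\,\|\,P(y,\cdot)\big)\,p_b(dy)\le\eta^2/(2\sigma^2).$$
Apply the chain rule to the $n$-step path laws of $P^*$ and $P$, both started from $p_b$. Then pass to the endpoints by data processing. ∎

**Lemma 5.** *If $g$ is measurable and $|g(y)-g(y')|\le A(1+|y-y'|/(2u_0))$ for all $y,y'$, then*
$$|(p_bP^n-p_b)(g)|\le\tfrac32A\sqrt n\,\eta/\sigma.$$

*Proof.* Start the chain from $p_b$. Then $Y_n=Z_n+w_n$, where $Z_n$ is standard Gaussian and $w_n\in\mathcal C$, possibly dependent. This holds at $n=0$, and it is preserved by
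$$Z_{n+1}=\alpha Z_n+\sigma\xi_{n+1},\qquad w_{n+1}=\alpha w_n+(1-\alpha)F(Y_n).$$

Let $\Lambda=A/(2u_0)$ and $\tilde g(z)=\inf_y\{g(y)+\Lambda|y-z|\}$. Then $\tilde g$ is $\Lambda$-Lipschitz and $0\le g-\tilde g\le A$. For a fixed $\bar w\in\mathcal C$,
$$g(Y_n)-\tilde g(Z_n+\bar w)\in[-2r\Lambda,\ A+2r\Lambda].$$

Call $U$ *$v$-sub-Gaussian* if $\log\mathbb Ee^{t(U-\mathbb EU)}\le t^2v^2/2$ for all real $t$. By Gaussian concentration, $\tilde g(Z_n+\bar w)$ is $\Lambda$-sub-Gaussian. By Hoeffding's lemma, the remainder is $(A/2+2r\Lambda)$-sub-Gaussian. These parameters add by Hölder's inequality, without any independence. So $g(Y_n)$ is $v$-sub-Gaussian with $v=3A/2$.

The variational formula for entropy now gives
$$t\,(p_b-p_bP^n)(g)\le KL(p_b\,\|\,p_bP^n)+t^2v^2/2\qquad(t\in\mathbb R).$$
Optimize over $t$ and apply Lemma 4. ∎

### A.5 Discretization bound

*Proof of Proposition 3.* Let $z_t$ solve (2) with $z_b\sim p_b$. Then $z_t\sim p_t$ and $\ddot z_t=-t^{-1}\frac d{dt}D(z_t,t)$.

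The posterior of the clean sample $w$ is proportional to $e^{-|z_t-w|^2/(2t^2)}p_0(dw)$. Along (2), the exponent has derivative $t^{-3}\langle z_t-w,D-w\rangle$. Take independent $w\sim p_0$ and $Z$, and put $\zeta=w-D(w+tZ,t)$. Differentiating the posterior mean gives
$$
\ddot z_t=t^{-3}\,\mathbb E\big[\zeta\,\langle Z,\zeta\rangle\ \big|\ w+tZ=z_t\big].
$$

We have $|\zeta|\le B$. Also, $-t\nabla_Z\zeta$ is the posterior covariance, which is positive semidefinite with trace at most $B^2/2$. Gaussian integration by parts, conditionally on $w$, gives
$$
\mathbb E\big(\langle Z,\zeta\rangle-\operatorname{div}_Z\zeta\big)^2=\mathbb E|\zeta|^2+\mathbb E\operatorname{tr}\big[(\nabla_Z\zeta)^2\big]\le B^2+\frac{B^4}{4t^2}.
$$
Hence $\|\langle Z,\zeta\rangle\|_{L^2}\le B+B^2/t$, and $\|\ddot z_t\|_{L^2}\le M:=B^2(B+a)/a^4$ on $[a,b]$.

An Euler step of length $\tau=t-t'$ has Lipschitz constant at most $t'/t+(\tau/t)(1+Lt)=1+\tau L$. Run the Euler iterates $x_t$ from $x_b=z_b$. Comparing the steps taken from $x_t$ and from $z_t$, and using Taylor's formula, we get
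$$
\|x_{t'}-z_{t'}\|_{L^2}\le(1+\tau L)\|x_t-z_t\|_{L^2}+\tau\epsilon+\tau^2M/2.
$$
Iterating gives $\eta\le\|x_a-z_a\|_{L^2}\le e^{L(b-a)}(b-a)(\epsilon+\delta M/2)$. ∎

### A.6 Lower bounds

*Proof of Theorem 4.* Take $\mathcal C=[-r,r]$. For symmetric $p_0$, the exact flow map $\Phi_0$ is odd and increasing, so it preserves signs. In the stationary exact chain, let $\gamma$ be the probability of a sign change in one iteration. Compare the signs at both noise levels with that of the clean sample. This gives

$$
\gamma\le2\int Q(|x|)\,p_0(dx).\tag{10}
$$

**Part (i): the data.** Let $n=\min\{K,1/Q(r)\}$. Then $n\ge r^2$, and $n\ge\min\{K,1/\lambda\}$ by (4). Put
$$\kappa(x)=\min\{(1+x^2)/n,\ 1/r\}.$$
Let $p_0$ have density $\kappa/4$ on $[-r,r]$, with the remaining mass split equally between atoms at $\pm r$. Each atom has mass at least $1/4$. We claim that

$$
\gamma\le C/n,\qquad p_a([r/2,r])\ge1/12,\qquad J:=\int_{-r}^r\frac{dx}{p_a(x)}\le Cn.\tag{11}
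$$

The first bound follows from (10). The second follows from the atom at $r$ and $\Pr(0\le Z\le1)>1/3$. For the third, let $|x|\le r$. One of $[x-1,x]$ and $[x,x+1]$ lies in $[-r,r]$, and $\kappa\ge\kappa(x)/3$ on it. Hence $p_a(x)\ge\kappa(x)/36$, while $\int_{-r}^r1/\kappa\le\pi n+2r^2$.

**Part (i): a slowly varying statistic.** Let $f$ be the projection onto $[-r,r]$, and let $f_k(x)=\mathbb E[f(X_k)\mid X_0=x]$ in the exact chain. Each $f_k$ is bounded, odd and nondecreasing. It is also Lipschitz, being a Gaussian convolution of a bounded function when $k\ge1$.

In stationarity, consider the events $\{0\le X_0\le r\}$ and $\{X_k\ge r/2\}$. Their probabilities sum to at least $\frac12+\frac1{12}$, and their union has probability at most $\frac12+k\gamma$. So their intersection has probability at least $\frac1{12}-k\gamma$. If $k\gamma\le1/72$, then
$$
f_k(r)\ge\mathbb E[f(X_k);\,0\le X_0\le r]\ge\frac r2\Big(\frac1{12}-k\gamma\Big)-rk\gamma\ge\frac r{48}.
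$$
Since every $f_k(r)$ is nonnegative, (11) gives $\sum_{k=0}^Kf_k(r)\ge crn$.

**Part (i): the perturbation.** Let $v=\mathbf 1_{[-r,r]}/p_a$ and $\Phi_s=\Phi_0+s\,v\circ\Phi_0$. The map $F$ associated with $\Phi_0$ is continuous with values in $(-r,r)$, and $v\circ\Phi_0$ is bounded with compact support. So $\Phi_s$ satisfies Assumption 1 for small $s>0$. Its one-pass error is at most $s\sqrt J$.

Start the perturbed chain from $p_b$, and let $\nu_{j,s}$ be the law of $\Phi_0(Y_j)$. Telescoping gives
$$
p_a^{(K)}(f)-p_a(f)=\sum_{k=0}^K\int\big[f_k(x+sv(x))-f_k(x)\big]\,\nu_{K-k,s}(dx).
$$
As $s\to0$, Lemma 4 and Pinsker's inequality give $\nu_{j,s}\to p_a$ in total variation. The difference quotients are bounded, so
$$
\lim_{s\downarrow0}\frac{p_a^{(K)}(f)-p_a(f)}s=\sum_{k=0}^K\int_{-r}^rf_k'(x)\,dx=2\sum_{k=0}^Kf_k(r)\ge crn.
$$
Take $s=\eta/\sqrt J$. For small $\eta$, (11) gives $W_1(p_a^{(K)},p_a)\ge cr\sqrt n\,\eta$. Since $\sigma\ge\sqrt3/2$, this proves (i).

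**Part (ii).** The true denoiser is $D=r\tanh(rx/t^2)$. For $0<\beta\le1$, let $D_\theta=r\tanh(rx/t^2+\beta)$. This is the exact denoiser of the law $\tilde p_0$ on $\{\pm r\}$ with mean $r\tanh\beta$. Theorem 6, applied to $\tilde p_0$ with zero one-pass error, shows that $p_a^{(K)}\to\tilde p_a$ in $W_1$. Comparing means, the limiting error is at least $r\tanh\beta\ge r\beta/2$.

To bound the score error, note that
$$|D_\theta-D|\le Cr\beta\operatorname{sech}^2(rx/t^2),\qquad p_t(x)=\varphi_t(x)\,e^{-r^2/(2t^2)}\cosh(rx/t^2).$$
For $t\le1\le r$, it follows that
$$
t^{-2}\|D_\theta-D\|_{L^2(p_t)}^2\le C\beta^2\,\frac rt\,e^{-r^2/(2t^2)}\le C\beta^2r^2Q(r).
$$
Choosing $\beta=c\,\epsilon/(r\sqrt{Q(r)})$ proves (ii).

**Part (iii).** Start from $p_b$ conditioned on $(0,\infty)$. By symmetry, $\Pr(Y_K<0)$ equals the stationary probability that $Y_0$ and $Y_K$ have different signs. By (10), this is at most $K\gamma\le2KQ(r)$. Since $p_b((-\infty,0))=1/2$, the claim follows. ∎
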